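# Geometric means in inverse-closed algebras: a joint spectral radius criterion and a counterexample for the Karcher mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a unital Banach $*$-algebra of operators on $\ell^2$, whose norm may be much stronger than the operator norm. If $\mathcal A$ is inverse-closed, it contains the geometric mean of any two of its positive definite elements. We show that this can fail for the Karcher mean of three or more elements, and we give a hypothesis that restores it.

Suppose that, for every $q$, the joint spectral radius in $\mathcal A$ of any $q$ elements is at most $q^\alpha$ times their largest operator norm. If this holds for some finite $\alpha$, then $\mathcal A$ is closed under the ALM, NBMP and weighted NBMP means, and their defining sequences converge in the norm of $\mathcal A$. If it holds for $\alpha=0$, then $\mathcal A$ is also closed under the Karcher mean. For every $\alpha>0$ we construct an algebra that satisfies the bound, and is therefore inverse-closed, but is not closed under the Karcher mean.

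The case $\alpha=0$ covers quasi-Toeplitz matrices with symbols in the Wiener algebra and corrections whose absolute row and column sums are finite and tend to zero. It also covers the convolution-dominated matrices and the Jaffard algebras.

## 1. Introduction

The geometric mean of two positive definite operators is given by a formula, while the usual geometric means of three or more are not. The ALM mean [1], the NBMP mean [7, 20] and its weighted version [15] are limits of recursive constructions. The Karcher mean is the solution of a nonlinear equation [16]. All of them belong to the $C^*$-algebra generated by the data; for the Karcher mean this is proved in [14].

Many structures of interest are defined by a norm stronger than the operator norm. Examples are summability of Fourier coefficients, decay of the entries away from the diagonal, and boundedness on $\ell^\infty$. The basic tool for such a class is a Wiener lemma, which states that the class is inverse-closed [2, 10, 12]. As in Lévy's theorem, the class is then closed under holomorphic functions, and hence under the geometric mean of two elements. This argument says nothing about a mean defined by a limit or by an equation.

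Bini, Iannazzo and Meng [5] met this problem for quasi-Toeplitz matrices $T(a)+E$. They proved that the four means above keep this form when $a$ is continuous and $E$ is compact. For symbols in the Wiener algebra, they asked about boundedness and convergence in the infinity norm. They showed that the symbols of the ALM sequences converge in the Wiener norm under additional regularity assumptions. Their estimates control the corrections in the operator norm on $\ell^2$ only. More recently, Ferri, Loi, Serra-Capizzano and Tento [9] proved that the Karcher mean preserves generalized locally Toeplitz sequences whose symbols are positive definite almost everywhere. That result concerns spectral distributions and does not give bounds in a stronger norm.

In this paper we ask whether a Wiener lemma is enough for the means of several operators. We measure an algebra $\mathcal A$ by the least $\alpha\ge0$ such that

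$$\rho_{\mathcal A}(M)\le q^{\alpha}\max_{A\in M}\|A\|_2\qquad\text{for all }q\ge 1\text{ and all }M\subset\mathcal A\text{ with }q\text{ elements},\tag{1}$$

where $\rho_{\mathcal A}$ is the joint spectral radius in $\mathcal A$ and $\|\cdot\|_2$ is the operator norm. We call this number the *exponent* of $\mathcal A$. The case $q=1$ of (1) is exactly inverse-closedness.

We prove that a finite exponent is sufficient for the ALM, NBMP and weighted means (Theorem 3), and that exponent zero is sufficient for the Karcher mean (Theorem 7). The second threshold cannot be raised. There are algebras of arbitrarily small positive exponent in which, for every $p\ge3$ and all positive weights, some Karcher equation of $p$ elements has no positive definite solution (Theorem 8). Thus a Wiener lemma is not enough, and the Karcher mean can leave an algebra that the recursive means preserve.

We then show that several classical algebras have exponent zero. In particular, the question of [5] has a positive answer for all symbols in the Wiener algebra, provided that the absolute row sums of the corrections are finite and tend to zero (Corollary 13).

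Preservation of the joint spectral radius of compact sets is a known condition in cyclic homology. It appears in Puschnigg's smooth subalgebras [22] and Meyer's isoradial homomorphisms [19], and it gives a functional calculus for power series in noncommuting variables with small arguments. Our treatment of the recursive means follows that idea. The Karcher mean needs a further argument, because its data do not approach one another during the iteration.

Section 2 collects notation and known facts. Section 3 contains the positive results and Section 4 the counterexample. Section 5 treats quasi-Toeplitz matrices, off-diagonal decay and finite Toeplitz matrices. Section 6 states what remains open.

## 2. Preliminaries

### 2.1 Notation

We write $\mathfrak i$ for the complex unit, $\ell^2$ for the square summable sequences on a countable index set, and $\mathcal B(\ell^2)$ for the bounded operators on it. The symbols $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the operator norm and the Hilbert–Schmidt norm. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the suprema of the absolute column and row sums. An operator $A$ is positive definite if $A=A^*\ge\gamma I$ for some $\gamma>0$. A weight vector $w=(w_1,\dots,w_p)$ has positive entries with sum 1.

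An *algebra of operators* is a $*$-subalgebra $\mathcal A\subset\mathcal B(\ell^2)$ that contains $I$ and is complete for a submultiplicative norm with $\|A^*\|_{\mathcal A}=\|A\|_{\mathcal A}\ge\|A\|_2$. It is *inverse-closed* if $A^{-1}\in\mathcal A$ whenever $A\in\mathcal A$ is invertible on $\ell^2$. In that case spectra in $\mathcal A$ and in $\mathcal B(\ell^2)$ agree, so $\mathcal A$ is closed under the holomorphic functional calculus.

A norm $|\cdot|$ on $\mathcal A$ is *admissible* if it is submultiplicative, equivalent to $\|\cdot\|_{\mathcal A}$, and satisfies $|I|=1$. We use the same symbol for the induced norm of a linear map on $\mathcal A$. If $A=A^*$, then $\|A\|_2^n=\|A^n\|_2\le C|A|^n$ for all $n$, so $\|A\|_2\le|A|$.

### 2.2 The joint spectral radius

For a finite subset $M$ of a Banach algebra $\mathcal A$, let $M^n$ be the set of products of $n$ elements of $M$. The joint spectral radius [23] is

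$$\rho_{\mathcal A}(M)=\lim_{n\to\infty}\ \max_{W\in M^n}\|W\|_{\mathcal A}^{1/n}.$$

It satisfies $\rho_{\mathcal A}(M^n)=\rho_{\mathcal A}(M)^n$. We write $\|M\|_2=\max_{A\in M}\|A\|_2$. The exponent $\alpha(\mathcal A)$ of an algebra of operators is the least $\alpha\geq0$ for which (1) holds, and is $\infty$ if there is none.

In the next lemma, part (ii) is Hulanicki's argument [11] and part (iii) is due to Rota and Strang [23].

**Lemma 1.** *Let $\mathcal A$ be an algebra of operators.*

(i) *If (1) holds with an additional constant factor $C$ on the right, independent of $q$ and $M$, then $\alpha(\mathcal A)\le\alpha$.*

(ii) *$\mathcal A$ is inverse-closed if and only if (1) holds for $q=1$. In particular, algebras of finite exponent are inverse-closed.*

(iii) *If $M$ is finite and $\rho_{\mathcal A}(M)<\beta$, there is an admissible norm with $|A|\le\beta$ for all $A\in M$.*

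*Proof.* For (i), apply the bound to $M^n$, which has at most $q^n$ elements, take $n$-th roots and let $n\to\infty$.

For (ii), necessity follows from the equality of spectra. Conversely, if $A$ is invertible on $\ell^2$, then $I-A^*A/\|A\|_2^2$ has operator norm less than 1. Its spectral radius in $\mathcal A$ is therefore less than 1, and $A^{-1}=(A^*A)^{-1}A^*\in\mathcal A$.

For (iii), the semigroup $S$ generated by $I$ and $M/\beta$ is bounded. Hence $Z\mapsto\sup_{W\in S}\|WZ\|_{\mathcal A}$ is an equivalent norm on $\mathcal A$. Let $|A|$ be the norm of $Z\mapsto AZ$ with respect to it. ∎

### 2.3 Means of operators

For positive definite $A,B$, set $A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$. The *recursive means* are defined by induction on $p$. For $p=2$, set $G_w(A_1,A_2)=A_1\#_{w_2}A_2$. For $p\ge3$, set $A_i^{(0)}=A_i$ and

$$A_i^{(k+1)}=A_i^{(k)}\#_{s_i}G_{\hat w^{(i)}}\big((A_j^{(k)})_{j\ne i}\big),\qquad \hat w^{(i)}=\Big(\frac{w_j}{1-w_i}\Big)_{j\ne i}.\tag{2}$$

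The ALM mean has equal weights and $s_i=1$. The weighted mean has $s_i=1-w_i$, and the NBMP mean is the weighted mean with equal weights. In each case the $p$ sequences converge in the operator norm to a common positive definite limit $G_w(A_1,\dots,A_p)$; see [1, 15, 20] and [5, Section 3]. The construction commutes with congruences $A_i\mapsto SA_iS^*$, where $S$ is invertible.

The *Karcher mean* $\Lambda_w(A_1,\dots,A_p)$ is the positive definite solution of

$$\sum_{i=1}^pw_i\log(X^{-1/2}A_iX^{-1/2})=0.\tag{3}$$

By [16, Theorems 6.5 and 6.8], this solution exists and is unique in $\mathcal B(\ell^2)$, and it is a monotone and jointly concave function of the $A_i$. We will use the Richardson iteration of [4],

$$X_{k+1}=X_k+\vartheta\sum_{i=1}^pw_iX_k^{1/2}\log(X_k^{-1/2}A_iX_k^{-1/2})X_k^{1/2}.\tag{4}$$

Each summand equals $w_iX_k\log(X_k^{-1}A_i)$, so (4) also commutes with congruences.

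## 3. Geometric means in algebras of finite exponent

### 3.1 ALM, NBMP and weighted means

We begin with a local statement whose constants do not depend on the algebra or on its norm.

**Lemma 2.** *For each recursive mean $G_w$ of $p\ge2$ variables there are $r\in(0,1)$ and $C>0$ with the following property. Let $|\cdot|$ be an admissible norm on an algebra of operators $\mathcal A$. Let $A_1,\dots,A_p\in\mathcal A$ be self-adjoint, with $\varepsilon=\max_i|A_i-I|\le r$. Then $G_w(A_1,\dots,A_p)\in\mathcal A$ and*

$$\Big|G_w(A_1,\dots,A_p)-\sum_iw_iA_i\Big|\le C\varepsilon^2 .$$

*If $p\ge3$, the sequences (2) lie in $\mathcal A$ and converge in $\mathcal A$.*

*Proof.* All $O$-terms refer to $|\cdot|$, with constants depending only on the mean. For $p=2$, the binomial series gives

$$A\#_sB=(1-s)A+sB+O(\varepsilon^2).$$

Let $p\ge3$ and assume the lemma for $p-1$ variables. Call a self-adjoint tuple $(B_i)$ normalized if $\sum_iw_iB_i=I$. Consider such a tuple with $\delta=\max_i|B_i-I|$ small. By the inductive hypothesis, the inner mean in (2) equals

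$$I-\frac{w_i}{1-w_i}(B_i-I)+O(\delta^2).$$

One step of (2) therefore produces elements of $\mathcal A$ of the form

$$B_i'=I+\gamma(B_i-I)+O(\delta^2),$$

where $\gamma=-1/(p-1)$ for the ALM mean and $\gamma=0$ for the weighted mean. It follows that $N=\sum_iw_iB_i'=I+O(\delta^2)$. The tuple $(N^{-1/2}B_i'N^{-1/2})$ is normalized. Its distance from $I$ is at most $\delta/2+O(\delta^2)$, which is at most $2\delta/3$ for small $\delta$.

Now put $N_0=\sum_iw_iA_i$ and $B_i^{(0)}=N_0^{-1/2}A_iN_0^{-1/2}$. If $r$ is small, the preceding step can be repeated indefinitely. It gives

$$B_i^{(k)}=I+O\big((2/3)^k\varepsilon\big),\qquad N_{k+1}=I+O\big((4/9)^k\varepsilon^2\big).$$

By congruence invariance,

$$A_i^{(k)}=N_0^{1/2}N_1^{1/2}\cdots N_k^{1/2}\,B_i^{(k)}\,N_k^{1/2}\cdots N_1^{1/2}N_0^{1/2}.$$

The products $N_1^{1/2}\cdots N_k^{1/2}$ and $N_k^{1/2}\cdots N_1^{1/2}$ converge in $\mathcal A$ to elements $I+O(\varepsilon^2)$. Hence $A_i^{(k)}$ converges in $\mathcal A$ to $N_0+O(\varepsilon^2)$. This is also its limit in the operator norm. ∎

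**Theorem 3.** *Let $\alpha(\mathcal A)<\infty$ and let $A_1,\dots,A_p\in\mathcal A$ be positive definite, with $p\ge3$. Then their ALM, NBMP and weighted means belong to $\mathcal A$, and the sequences (2) converge in the norm of $\mathcal A$.*

*Proof.* By Lemma 1(ii), $\mathcal A$ is closed under the operations $\#_s$. Arguing by induction on $p$, we may assume that all $A_i^{(k)}$ belong to $\mathcal A$.

Let $r$ be as in Lemma 2. The sequences have a common positive definite limit in the operator norm. Thus, for some $k$, the elements $B_i=(A_1^{(k)})^{-1/2}A_i^{(k)}(A_1^{(k)})^{-1/2}$ satisfy

$$p^{\alpha(\mathcal A)}\max_i\|B_i-I\|_2<r.$$

By (1) and Lemma 1(iii), there is an admissible norm with $|B_i-I|\le r$ for all $i$. Apply Lemma 2 to the $B_i$ and undo the congruence. ∎

### 3.2 Karcher mean

Let $X_0$ be an approximate solution of (3). Put

$$L_i=\log(X_0^{-1/2}A_iX_0^{-1/2}),\qquad R=\sum_iw_iL_i.\tag{5}$$

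In the variable $Y=X_0^{-1/2}XX_0^{-1/2}-I$, iteration (4) becomes $Y_{k+1}=Y_k+\vartheta F(Y_k)$ with $Y_0=0$, where

$$\begin{aligned}F(Y)&=\sum_iw_i(I+Y)\log\big((I+Y)^{-1}e^{L_i}\big)\\&=\sum_iw_i\int_0^1(I+Y)\big((1-s)(I+Y)+se^{L_i}\big)^{-1}(e^{L_i}-I-Y)\,ds.\end{aligned}\tag{6}$$

The second line follows from $\log z=\int_0^1(z-1)/(1+s(z-1))\,ds$.

Write $\operatorname{ad}L$ for the map $Y\mapsto LY-YL$, and set

$$f(z)=\frac z2\coth\frac z2,\qquad\nu(t)=\frac{\pi}{\sinh^2(\pi t)}.$$

The next lemma expresses the derivative of $F$ through unitary similarities. Fourier representations of this kind are a standard tool for norm inequalities [3]. A related nonlinear contraction property of the Karcher flow is used in [18].

**Lemma 4.** *Let $L_1,\dots,L_p$ be self-adjoint elements of an inverse-closed algebra of operators. Then*

$$F'(0)Y=\tfrac12(RY+YR)-\mathcal HY,$$

*where*

$$\mathcal H=\sum_iw_if(\operatorname{ad}L_i)=\mathrm{id}+\int_0^\infty(\mathrm{id}-\mathcal C_t)\,\nu(t)\,dt\tag{7}$$

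*and*

$$\mathcal C_tY=\frac12\sum_iw_i\big(e^{\mathfrak itL_i}Ye^{-\mathfrak itL_i}+e^{-\mathfrak itL_i}Ye^{\mathfrak itL_i}\big).$$

*Proof.* The map $\operatorname{ad}L_i$ is a difference of two commuting maps with real spectra, so its spectrum is real. Let $Z$ be the derivative at $0$, in the direction $Y$, of $\log((I+Y)^{-1}e^{L_i})$. Differentiating its exponential gives

$$\int_0^1e^{sL_i}Ze^{-sL_i}\,ds=-Y.$$

Since $z/(e^z-1)=f(z)-z/2$, we obtain $Z=-f(\operatorname{ad}L_i)Y+\frac12(L_iY-YL_i)$. The product rule gives the formula for $F'(0)$.

We have $\nu(t)=\sum_{n\ge1}4\pi ne^{-2\pi nt}$. The partial fraction expansion of $\coth$ therefore gives

$$f(z)=1+\sum_{n\ge1}\frac{2z^2}{z^2+4\pi^2n^2}=1+\int_0^\infty(1-\cos tz)\,\nu(t)\,dt.$$

The integral converges absolutely and locally uniformly for $|\operatorname{Im}z|<2\pi$. As $\mathcal C_t=\sum_iw_i\cos(t\operatorname{ad}L_i)$, the holomorphic functional calculus yields (7). ∎

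For $\tau>0$ we split (7) as

$$\mathcal H=(1+m_\tau)\,\mathrm{id}-\Phi_\tau+S_\tau,\tag{8}$$

where

$$m_\tau=\int_\tau^\infty\nu(t)\,dt,\qquad\Phi_\tau=\int_\tau^\infty\mathcal C_t\,\nu(t)\,dt,\qquad S_\tau=\int_0^\tau(\mathrm{id}-\mathcal C_t)\,\nu(t)\,dt.$$

To use (8) in $\mathcal A$, we need one norm in which all the groups $e^{\mathfrak itL_i}$ are almost isometric.

**Lemma 5.** *Let $\alpha(\mathcal A)=0$, $\mu\ge1$ and $\eta\in(0,1)$. Let $L_1,\dots,L_p\in\mathcal A$ be self-adjoint with $\|L_i\|_2\le\mu$, and let $R\in\mathcal A$. There is an admissible norm such that, for all $i$, all $t\in\mathbb R$ and all $s\in[0,1]$,*

$$|R|\le2\|R\|_2,\qquad|L_i|\le2\mu,\qquad|e^{L_i}-I|\le2e^\mu,$$

$$|e^{\mathfrak itL_i}|\le e^{\eta(1+|t|)},\qquad\big|\big((1-s)I+se^{L_i}\big)^{-1}\big|\le4e^\mu .$$

*Proof.* Put $h=\eta/(2\mu)$, $\beta=\min\{2,e^{\eta h}\}$ and $Z_i(s)=((1-s)I+se^{L_i})^{-1}$. Choose a finite grid $\{s_j\}\subset[0,1]$ such that each point of $[0,1]$ is within $e^{-2\mu}/8$ of a grid point.

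Divide each nonzero element of the finite list

$$R,\quad L_i,\quad e^{L_i}-I,\quad e^{\pm\mathfrak ihL_i},\quad Z_i(s_j)$$

by its operator norm. The resulting set has joint spectral radius at most $1<\beta$. Lemma 1(iii) gives an admissible norm with $|A|\le\beta\|A\|_2$ for every $A$ in the list. The first three bounds follow.

Write $t=nh+t'$, with $n$ an integer, $|n|h\le|t|$ and $|t'|\le h$. Then

$$|e^{\mathfrak itL_i}|\le\beta^{|n|}e^{2\mu h}\le e^{\eta|t|+\eta}.$$

Finally, $|Z_i(s_j)|\le2e^\mu$. For a grid point $s_j$ nearest to $s$, we have $|(s-s_j)Z_i(s_j)(e^{L_i}-I)|\le1/2$. The Neumann series gives $|Z_i(s)|\le4e^\mu$. ∎

The hypotheses on the starting point in the next lemma involve only the operator norm.

**Lemma 6.** *For every $\mu\ge1$ there are $\vartheta_0,\delta>0$, depending only on $\mu$, with the following property. Let $\alpha(\mathcal A)=0$, and let $X_0,A_1,\dots,A_p\in\mathcal A$ be positive definite. Suppose that $\|L_i\|_2\le\mu$ and $\|R\|_2\le\delta$ in (5). Then $\Lambda=\Lambda_w(A_1,\dots,A_p)$ belongs to $\mathcal A$. For $0<\vartheta\le\vartheta_0$, the sequence (4) is well defined and*

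$$\|X_k-\Lambda\|_{\mathcal A}=O\big((1-\vartheta/4)^k\big).$$

*Proof.* Choose first $\tau>0$ and then $\eta\in(0,1)$, both depending only on $\mu$, such that

$$\int_0^\tau(\cosh4\mu t-1)\,\nu(t)\,dt\le\frac14,\qquad\int_\tau^\infty e^{2\eta(1+t)}\nu(t)\,dt\le m_\tau+\frac14 .$$

The first integrand is bounded near $0$, and the second choice is possible by dominated convergence. In the norm of Lemma 5 we have $|\operatorname{ad}L_i|\le4\mu$. Hence $|S_\tau|\le1/4$ and $|\Phi_\tau|\le m_\tau+1/4$. Set $\vartheta_0=1/(1+m_\tau)$. For $0<\vartheta\le\vartheta_0$, (8) gives

$$|\mathrm{id}-\vartheta\mathcal H|\le1-\vartheta(1+m_\tau)+\vartheta\big(m_\tau+\tfrac12\big)=1-\frac\vartheta2 .\tag{9}$$

For $|Y|<e^{-\mu}/8$, the inverses under the integral in (6) have norm at most $8e^\mu$. That integral therefore defines a holomorphic map on this ball, bounded by $48e^{2\mu}$. By Cauchy's estimates there is $r\in(0,e^{-\mu}/16)$, depending only on $\mu$, such that

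$$|F'(Y)-F'(0)|\le\frac18\qquad\text{for }|Y|\le r.$$

Set $\delta=r/8$, so that $|R|\le r/4\le1/8$. By Lemma 4 and (9), the map $Y\mapsto Y+\vartheta F(Y)$ has Lipschitz constant at most $1-\vartheta/4$ on the ball $|Y|\le r$. It maps this ball into itself, because $|F(0)|=|R|\le r/4$.

Thus $Y_k$ converges in $\mathcal A$, at the stated rate, to a zero $Y$ of $F$. The $Y_k$ and $Y$ are self-adjoint and have operator norm at most $r<1$. Hence all $X_k$ are positive definite, and $X_0^{1/2}(I+Y)X_0^{1/2}$ is a positive definite solution of (3). By uniqueness it equals $\Lambda$. ∎

**Theorem 7.** *Let $\alpha(\mathcal A)=0$, let $A_1,\dots,A_p\in\mathcal A$ be positive definite, and let $w$ be a weight vector. Then $\Lambda=\Lambda_w(A_1,\dots,A_p)$ belongs to $\mathcal A$.*

*Moreover, there are $\vartheta_0,\delta_0>0$, depending on the data but not on $\mathcal A$, with the following property. If $0<\vartheta\le\vartheta_0$ and $X_0\in\mathcal A$ is positive definite with $\|X_0-\Lambda\|_2\le\delta_0$, then (4) converges linearly to $\Lambda$ in the norm of $\mathcal A$.*

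*Proof.* Choose $b>0$ with $e^{-b}I\le A_i\le e^bI$ for all $i$. Take $\vartheta_0$ and $\delta$ from Lemma 6 with $\mu=2b+1$. For $s\in[0,1]$, let $\Lambda(s)$ be the Karcher mean of the operators $A_i(s)=(1-s)I+sA_i$. By monotonicity, $e^{-b}I\le\Lambda(s)\le e^bI$.

For all $s,s'\in[0,1]$ we have

$$A_i(s')\le(1+e^{2b}|s-s'|)A_i(s).$$

Form (5) with $X_0=\Lambda(s)$ and the data $A_i(s')$. Operator monotonicity of the logarithm gives $\|L_i\|_2\le2b$ and $\|R\|_2\le e^{2b}|s-s'|$. By Lemma 6, $\Lambda(s)\in\mathcal A$ implies $\Lambda(s')\in\mathcal A$ whenever $|s-s'|\le e^{-2b}\delta$. Starting from $\Lambda(0)=I$, we reach $\Lambda(1)=\Lambda$ in finitely many steps.

The last assertion also follows from Lemma 6, since the $L_i$ and $R$ depend continuously on $X_0$ in the operator norm. ∎

## 4. An inverse-closed algebra that is not closed under the Karcher mean

In this section we show that no positive exponent can replace zero in Theorem 7.

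**Theorem 8.** *For every $\lambda>0$ there is an algebra of operators $\mathcal A$ with $\alpha(\mathcal A)\le\lambda$ and the following property. For every $p\ge3$ and every weight vector $w$, there are $p$ positive definite elements of $\mathcal A$ whose Karcher mean $\Lambda_w$ does not belong to $\mathcal A$.*

Like a quasi-Toeplitz matrix, each element of $\mathcal A$ will be the sum of a translation invariant part and a compact correction. All corrections in $\mathcal A$ will admit finite rank approximations at a fixed polynomial rate. We will then find a Karcher mean that cannot have such a correction.

### 4.1 The translation invariant parts

Let $\Gamma$ be the free product of two cyclic groups of order 3. We work on $\ell^2=\ell^2(\Gamma)$. Let $U_1,U_2$ be the left translations by the two generators, and let $\xi$ be the basis vector at the identity. The group $\Gamma$ contains a free group of rank two, so it is not amenable. Kesten's theorem [13] then gives $\|U_1+U_1^*+U_2+U_2^*\|_2<4$. Thus, for some $\kappa>0$,

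$$\|U_1x-x\|_2^2+\|U_2x-x\|_2^2\ge\kappa\|x\|_2^2,\qquad x\in\ell^2.\tag{10}$$

Let $D$ be the countable set of finite linear combinations of left translations with coefficients in $\mathbb Q+\mathfrak i\mathbb Q$. Enumerate as $D_1,D_2,\dots$ the nonempty finite subsets of $D$ that are closed under adjoints.

We define *expressions* inductively. An expression is a formal list

$$e=(n;e_1,\dots,e_m),\qquad n,m\ge1,$$

in which each $e_j$ is either an element of $D_n$, called a letter, or a previously constructed expression. Its *value* $v(e)\in D$ is the ordered product of the letters and of the values of the subexpressions. Its *weight* is

$$\omega(e)=2^n\prod_{j=1}^m\omega_j,\qquad\omega_j=\begin{cases}4\,\#D_n&\text{if }e_j\text{ is a letter},\\4\,\omega(e_j)&\text{if }e_j\text{ is an expression}.\end{cases}$$

The logarithm of $\omega$ plays the role of a description length, as in prefix complexity [17]. The set $D_n$ is paid for once, and each use of a letter then has a cost that depends only on $\#D_n$.

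Let $z_h$ be the sum of $1/\omega(e)$ over the expressions of nesting depth at most $h$, with $z_0=0$. Then

$$z_{h+1}=\sum_{n\ge1}2^{-n}\sum_{m\ge1}\Big(\frac14+\frac{z_h}4\Big)^m .$$

By induction $z_h\le1$ for all $h$, which is a form of Kraft's inequality. Consequently,

$$\#\{e:\omega(e)\le N\}\le N.\tag{11}$$

Let $\mathcal A_0$ be the set of operators $a=\sum_e\gamma_ev(e)$, with $\gamma_e\in\mathbb C$, for which

$$\sum_e|\gamma_e|\,\|v(e)\|_2\,(32\,\omega(e))^\lambda<\infty .$$

Let $\|a\|_0$ be the infimum of this sum over all representations of $a$. For $N\ge1$, let $Q_N$ be the orthogonal projection onto the orthogonal complement of $\{v(e)\xi:\omega(e)\le N\}$. By (11), $I-Q_N$ has rank at most $N$.

**Lemma 9.** *$\mathcal A_0$ is an algebra of operators that contains $D$ and satisfies $\alpha(\mathcal A_0)\le\lambda$. Moreover,*

$$\|Q_Na\xi\|_2\le N^{-\lambda}\|a\|_0,\qquad a\in\mathcal A_0.\tag{12}$$

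*Proof.* Clearly $\|a\|_2\le\|a\|_0$. Discarding the expressions of value zero, we see that $\mathcal A_0$ is the quotient of a weighted $\ell^1$ space by a closed subspace. Hence it is complete.

The expression $(1;e,e')$ has value $v(e)v(e')$ and weight $32\,\omega(e)\omega(e')$, so the norm is submultiplicative. Reversing all the lists in an expression and taking adjoints of its letters preserves the weight, so $\|a^*\|_0=\|a\|_0$. Every element of $D$ is the value of a one-letter expression. Truncating the sums and approximating their coefficients shows that $D$ is dense in $\mathcal A_0$. Inequality (12) holds because $Q_N$ annihilates $v(e)\xi$ whenever $\omega(e)\le N$.

It remains to bound the exponent. Let $M=\{a_1,\dots,a_q\}$ with $\|M\|_2\le1$. By density we can write

$$a_j=b_j+\sum_e\gamma_{j,e}v(e),\qquad b_j\in D,\qquad\sum_e|\gamma_{j,e}|\,\|v(e)\|_2(32\,\omega(e))^\lambda\le1.$$

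Then $\|b_j\|_2\le2$. Choose $n$ such that $D_n=\{b_1,b_1^*,\dots,b_q,b_q^*\}$.

Expand a product $a_{j_1}\cdots a_{j_m}$. Each term is a scalar multiple of the value of a single expression $(n;e_1,\dots,e_m)$, in which the factors $b_j$ appear as letters. Summing the costs of these terms gives

$$\|a_{j_1}\cdots a_{j_m}\|_0\le(32\cdot2^n)^\lambda\big(2(8q)^\lambda+1\big)^m .$$

The first factor does not depend on $m$. Therefore $\rho_{\mathcal A_0}(M)\le3\cdot8^\lambda q^\lambda$, and Lemma 1(i) completes the proof. ∎

### 4.2 The corrections

The next lemma is an elementary case of the generalized Berger–Wang formulas of Shulman and Turovskii [24]. We will use it again in Section 5.

**Lemma 10.** *Let $\mathcal J$ be a closed two-sided ideal of an algebra of operators $\mathcal A$, and let $\mathcal J_0$ be dense in $\mathcal J$. Suppose that for all $E,E'\in\mathcal J_0$ there is a constant $C$ such that $\|EZE'\|_{\mathcal A}\le C\|Z\|_2$ for every $Z\in\mathcal A$. Then, for every finite $M\subset\mathcal A$,*

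$$\rho_{\mathcal A}(M)\le\max\{\rho_{\mathcal A/\mathcal J}(M+\mathcal J),\ \|M\|_2\}.$$

*Proof.* By scaling, it is enough to show that $\rho_{\mathcal A}(M)\le1$ when the right side is less than 1. Choose $m$ such that every element of $M^m$ has quotient norm less than 1. For each $W\in M^m$, fix a decomposition $W=T+E$ with $\|T\|_{\mathcal A}\le1$ and $E\in\mathcal J_0$.

Expand a product of $n$ such elements, and group the terms according to the first and the last factor $E$:

$$\begin{aligned}W_1\cdots W_n={}&T_1\cdots T_n+\sum_jT_1\cdots T_{j-1}E_jT_{j+1}\cdots T_n\\&+\sum_{j<k}T_1\cdots T_{j-1}\big(E_jW_{j+1}\cdots W_{k-1}E_k\big)T_{k+1}\cdots T_n .\end{aligned}$$

Only finitely many different $E_j$ occur, and $\|W_{j+1}\cdots W_{k-1}\|_2\le1$. Thus the product has norm $O(n^2)$ in $\mathcal A$, and $\rho_{\mathcal A}(M)^m=\rho_{\mathcal A}(M^m)\le1$. ∎

Let $P=\xi\xi^*$. Let $\mathcal J$ be the set of operators

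$$K=\sum_ja_jPb_j,\qquad a_j,b_j\in\mathcal A_0,\qquad\sum_j\|a_j\|_0\|b_j\|_0<\infty,$$

and let $\|K\|_{\mathcal J}$ be the infimum of the last sum. This is a Banach space of trace class operators, with an isometric involution, and it is a contractive $\mathcal A_0$-bimodule. Since $PZP=(\xi^*Z\xi)P$, we have

$$\|KZK'\|_{\mathcal J}\le\|K\|_{\mathcal J}\|Z\|_2\|K'\|_{\mathcal J},\qquad K,K'\in\mathcal J,\quad Z\in\mathcal B(\ell^2).\tag{13}$$

Applying (12) to $a_j$ and to $b_j^*$ gives

$$|\operatorname{tr}(Q_NK)|\le N^{-2\lambda}\|K\|_{\mathcal J},\qquad K\in\mathcal J.\tag{14}$$

Every $a\in\mathcal A_0$ commutes with right translations, and the right translates of a vector tend weakly to zero. Hence $\|a\|_2\le\|a+K\|_2$ for every compact $K$. In particular, the sum

$$\mathcal A=\mathcal A_0+\mathcal J$$

is direct. With the norm $\|a+K\|_{\mathcal A}=\|a\|_0+\|K\|_{\mathcal J}$, it is an algebra of operators, $\mathcal J$ is a closed ideal, and $\mathcal A/\mathcal J=\mathcal A_0$. By (13), Lemma 10 applies with $\mathcal J_0=\mathcal J$. Together with Lemma 9 and the inequality $\|a\|_2\le\|a+K\|_2$, it gives $\alpha(\mathcal A)\le\lambda$.

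### 4.3 A perturbation of rank one

Fix $p\ge3$ and a weight vector $w$. For $j=1,2$, the self-adjoint operator

$$M_j=\frac{U_j-U_j^*}{\mathfrak i\sqrt3}$$

has spectrum $\{-1,0,1\}$, and $U_j=e^{2\pi\mathfrak iM_j/3}$. For $\sigma>0$ put

$$L_1=\sigma M_1,\qquad L_2=\sigma M_2,\qquad L_3=-\frac{w_1L_1+w_2L_2}{w_3},\qquad L_i=0\quad(i>3).$$

The operators $A_i=e^{L_i}$ belong to $\mathcal A_0$. Since $\sum_iw_iL_i=0$, their Karcher mean is $I$.

Formula (7) defines $\mathcal H$ as a bounded map on $\mathcal B(\ell^2)$, on the Hilbert–Schmidt class and on the trace class. Let $\mathcal E_t=\exp(-t(\mathcal H-\mathrm{id}))$ for $t\ge0$.

**Lemma 11.** *The maps $\mathcal E_t$ preserve positivity and trace, and $\mathcal H^{-1}=\int_0^\infty e^{-t}\mathcal E_t\,dt$ on $\mathcal B(\ell^2)$. If $\sigma$ is large enough, then $\|\mathcal E_tZ\|_F\le e^{-t/\lambda}\|Z\|_F$ for every Hilbert–Schmidt operator $Z$.*

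*Proof.* On each of the three spaces, $S_\tau\to0$ in norm as $\tau\to0$. By (8),

$$\mathcal E_t=\lim_{\tau\to0}e^{-tm_\tau}e^{t\Phi_\tau}.$$

The map $\Phi_\tau/m_\tau$ is an average of unitary similarities, and hence so is $e^{-tm_\tau}e^{t\Phi_\tau}$. Therefore $\mathcal E_t$ preserves positivity and trace, and it is a contraction on $\mathcal B(\ell^2)$. The formula for $\mathcal H^{-1}$ follows.

On the Hilbert–Schmidt class the maps $\operatorname{ad}L_i$ are self-adjoint, so $f(\operatorname{ad}L_i)\ge\mathrm{id}$. The spectrum of $\operatorname{ad}M_j$ is contained in $\{0,\pm1,\pm2\}$. For $x$ in this set,

$$f(\sigma x)-1\ge\tfrac13\big(f(\sigma)-1\big)\,|e^{2\pi\mathfrak ix/3}-1|^2 .$$

It follows that

$$\langle(\mathcal H-\mathrm{id})Z,Z\rangle_F\ge\tfrac13\min\{w_1,w_2\}\big(f(\sigma)-1\big)\sum_{j=1}^2\|U_jZU_j^*-Z\|_F^2 .$$

For each $h\in\Gamma$, conjugation by $U_j$ acts on the diagonal $(z_{x,xh})_{x\in\Gamma}$ of $Z$ as a left translation. Applying (10) to each diagonal shows that the last sum is at least $\kappa\|Z\|_F^2$. Since $f(\sigma)\to\infty$, we obtain $\mathcal H-\mathrm{id}\ge\lambda^{-1}\mathrm{id}$ for large $\sigma$. This gives the last assertion. ∎

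*Proof of Theorem 8.* We have already shown that $\alpha(\mathcal A)\le\lambda$, and $\mathcal A$ does not depend on $p$ or $w$. Fix $\sigma$ as in Lemma 11. For real $s<e^{-\sigma}$, the operator $A_1-sP\in\mathcal A$ is positive definite. Put

$$\Lambda(s)=\Lambda_w(A_1-sP,A_2,\dots,A_p).$$

We claim that $\Lambda(s)\notin\mathcal A$ for $0<s<e^{-\sigma}$.

Replace $e^{L_1}$ by $A_1-sP$ in (6), and regard $F$ as a smooth function of $s$ and of a self-adjoint $Y\in\mathcal B(\ell^2)$. By Lemma 4, its derivative in $Y$ at $(Y,s)=(0,0)$ is $-\mathcal H$, which is invertible. Its derivative in $s$ there is $-E$, where

$$E=w_1\int_0^\infty(A_1+tI)^{-1}P(A_1+tI)^{-1}dt .$$

The operator $E$ is positive semidefinite, with finite trace $\beta=w_1\xi^*A_1^{-1}\xi>0$. The implicit function theorem and the uniqueness of the solution of (3) give $\Lambda'(0)=-\mathcal H^{-1}E$.

Fix $s\in(0,e^{-\sigma})$. Since $\Lambda(\cdot)$ is concave, it lies below its tangent at $0$. Thus

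$$K:=I-\Lambda(s)\ \ge\ s\int_0^\infty e^{-t}\mathcal E_tE\,dt.\tag{15}$$

Suppose that $\Lambda(s)\in\mathcal A$. The quotient map $\mathcal A\to\mathcal A_0$ is a continuous unital $*$-homomorphism between inverse-closed algebras. It therefore preserves positive definiteness, and it commutes with powers and logarithms of positive definite elements. Hence it sends $\Lambda(s)$ to a positive definite solution of (3) for $A_1,\dots,A_p$, which must be $I$. It follows that $K\in\mathcal J$.

By Lemma 11, $\mathcal E_tE$ is positive semidefinite with trace $\beta$, and $\|\mathcal E_tE\|_F\le\beta e^{-t/\lambda}$. As $I-Q_N$ has rank at most $N$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(Q_N\mathcal E_tE)\ge\beta\big(1-\sqrt N\,e^{-t/\lambda}\big).$$

The left side is nonnegative for all $t$, and it is at least $\beta/2$ for $t\ge\lambda\log(2\sqrt N)$. By (15),

$$\operatorname{tr}(Q_NK)\ge\frac{s\beta}2\,(4N)^{-\lambda/2}.$$

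For large $N$ this contradicts (14). ∎

**Remark.** By Lemma 1(ii) and Theorem 3, $\mathcal A$ is closed under holomorphic functions and under all recursive means. Hence $\Lambda(s)$ cannot be obtained from its data by finitely many linear combinations, products, adjoints, holomorphic functions, and ALM, NBMP or weighted means.

## 5. Quasi-Toeplitz matrices and matrices with decay

### 5.1 Quasi-Toeplitz matrices with symbols in the Wiener algebra

For algebras that are commutative up to limits of finite rank operators, a Wiener lemma is enough.

**Theorem 12.** *Let $\mathcal A$ be an algebra of operators with a closed two-sided ideal $\mathcal J$. Suppose that:*

- *the finite rank elements of $\mathcal J$ are dense in $\mathcal J$;*
- *$\mathcal A/\mathcal J$ is commutative;*
- *the spectral radius of $A+\mathcal J$ is at most $\|A\|_2$ for all $A\in\mathcal A$, as happens when $\mathcal A$ is inverse-closed.*

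*Then $\alpha(\mathcal A)=0$.*

*Proof.* If $E,E'\in\mathcal J$ have finite rank, the space $E\mathcal AE'$ is finite dimensional. The norms $\|\cdot\|_{\mathcal A}$ and $\|\cdot\|_2$ are equivalent on it, so Lemma 10 applies.

Let $M$ have $q$ elements, and let $\beta>\|M\|_2$. There is $C\ge1$ with $\|A^n+\mathcal J\|\le C\beta^n$ for all $A\in M$ and all $n$. By commutativity, every element of $M^n$ has quotient norm at most $C^q\beta^n$. Hence $\rho_{\mathcal A/\mathcal J}(M+\mathcal J)\le\|M\|_2$, and Lemma 10 gives the result. ∎

Let $\mathcal W$ be the Wiener algebra of functions $a(z)=\sum_ka_kz^k$ on the unit circle, with $\|a\|_{\mathcal W}=\sum_k|a_k|<\infty$. Let $T(a)=(a_{j-i})_{i,j\ge1}$.

**Corollary 13.** *Let $A_i=T(a_i)+E_i$, $i=1,\dots,p$, be positive definite, with $p\ge 3$. Let $G$ be their ALM, NBMP, weighted or Karcher mean, with weight vector $w$. Put $g=a_1^{w_1}\cdots a_p^{w_p}$.*

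(i) *Suppose that $a_i\in\mathcal W$ and that the absolute row sums of each $E_i$ are finite and tend to zero. Then $G=T(g)+E_G$, where $g\in\mathcal W$ and $E_G$ has the same property. In particular, $\|G\|_\infty<\infty$. For the recursive means, $\|A_i^{(k)}-G\|_\infty\to0$, and the symbols of the $A_i^{(k)}$ converge to $g$ in $\mathcal W$.*

(ii) *Suppose in addition that $a_i'\in\mathcal W$ and that the entries of each $E_i$ are absolutely summable. Then the same holds for $g$ and $E_G$. For the recursive means, the corrections of the $A_i^{(k)}$ converge to $E_G$ in the entrywise $\ell^1$ norm.*

*Proof.* For (i), use the norm $\max\{\|\cdot\|_1,\|\cdot\|_\infty\}$, which dominates $\|\cdot\|_2$. Let $\mathcal J$ be the closure of the matrices with finitely many nonzero entries. It consists of the matrices whose absolute row and column sums are finite and tend to zero. Set

$$\mathcal A=\{T(a)+E:a\in\mathcal W,\ E\in\mathcal J\}.$$

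The absolute row sums of $T(a)+E$ tend to $\|a\|_{\mathcal W}$. Hence $\|a\|_{\mathcal W}\le\|T(a)+E\|_\infty$, with equality for $E=0$, and $\mathcal A$ is complete.

If $a,b$ are Laurent polynomials, then $T(a)T(b)-T(ab)$ has finitely many nonzero entries. So does the product of $T(a)$ with any matrix that has finitely many nonzero entries. By approximation, $\mathcal A$ is an algebra of operators, $\mathcal J$ is a closed ideal, and $\mathcal A/\mathcal J=\mathcal W$.

By Wiener's lemma, the spectral radius of $a$ in $\mathcal W$ is $\max|a|$. This is at most $\|T(a)+E\|_2$, because $E$ is compact (see [5, Section 2.4]). Theorem 12 gives $\alpha(\mathcal A)=0$.

Taking limits along the diagonals of $A_i=A_i^*$ shows that $T(a_i)$ and $E_i$ are self-adjoint. Thus $A_i\in\mathcal A$, and Theorems 3 and 7 apply. Each map $T(a)+E\mapsto a(z)$ is a continuous homomorphism, so it carries (2) and (3) to their scalar versions. This identifies the symbol of $G$ as $g$.

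For (ii), use the Banach algebra of [6], whose norm is $\|a\|_{\mathcal W}+\|a'\|_{\mathcal W}+\sum_{i,j}|e_{i,j}|$. Matrices with finitely many nonzero entries are again dense among the corrections. Since $(a^n)'=na^{n-1}a'$, the spectral radius of a symbol is again $\max|a|$. The same argument applies. ∎

### 5.2 Off-diagonal decay and finite Toeplitz matrices

Let the index set be a subset of $\mathbb Z^d$. Let $u:\mathbb Z^d\to[1,\infty)$ be even and submultiplicative, with $\lim_nu(nk)^{1/n}=1$ for every $k$. The algebra $\mathcal D_u$ of convolution-dominated matrices has norm

$$\|A\|_u=\sum_ku(k)\sup_j|a_{j,j+k}|.$$

For $s>d$, the Jaffard algebra $\mathcal M_s$ is defined by the norm

$$\|A\|_{(s)}=\sup_{j,k}\,(1+|j-k|)^s|a_{j,k}|,$$

a constant multiple of which is submultiplicative. Both algebras are known to be inverse-closed [2, 10, 12]. The following proof adapts arguments of Newman [21] and Brandenburg [8] from powers to products.

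**Theorem 14.** *Under these assumptions on $u$ and $s$, the algebras $\mathcal D_u$ and $\mathcal M_s$ have exponent zero. Hence Theorems 3 and 7 hold in both.*

*Proof.* Let $M\subset\mathcal D_u$ be finite with $\|M\|_2\le1$, and let $\varepsilon>0$. Write $A^{[k]}$ for the matrix that keeps only the $k$-th diagonal of $A$. Choose an integer $r$ such that each $A\in M$ has the form

$$A=B+\sum_{|k|_\infty>r}A^{[k]},\qquad\sum_{|k|_\infty>r}u(k)\|A^{[k]}\|_2\le\varepsilon .$$

Then $B$ has bandwidth at most $r$ and $\|B\|_2\le1+\varepsilon$.

Expand a product of $n$ elements of $M$. A term containing the single diagonals $k_1,\dots,k_m$ is supported on the diagonals in $k_1+\dots+k_m+[-rn,rn]^d$. Its entries are bounded by the product of the operator norms of its factors. Summing over all terms gives, for $W\in M^n$,

$$\|W\|_u\le(2rn+1)^d\Big(\max_{|k|_\infty\le rn}u(k)\Big)(1+2\varepsilon)^n .$$

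The maximum is $e^{o(n)}$, by submultiplicativity and the growth condition along the coordinate axes. Thus $\rho_{\mathcal D_u}(M)\le1+2\varepsilon$. As $\varepsilon$ is arbitrary, $\alpha(\mathcal D_u)=0$.

Now take $u\equiv1$, so that $\mathcal M_s\subset\mathcal D_u$. The inequality

$$(1+|j-k|)^s\le2^s\big((1+|j-l|)^s+(1+|l-k|)^s\big)$$

gives

$$\|AB\|_{(s)}\le2^s\big(\|A\|_{(s)}\|B\|_u+\|A\|_u\|B\|_{(s)}\big).$$

For a finite $M\subset\mathcal M_s$, apply this to $A,B\in M^n$ and take $n$-th roots. We obtain $\rho_{\mathcal M_s}(M)^2\le\rho_{\mathcal M_s}(M)\,\rho_{\mathcal D_u}(M)$, and hence $\alpha(\mathcal M_s)=0$. ∎

Let $T_n(a)$ be the leading $n\times n$ block of $T(a)$.

**Corollary 15.** *Let $d=1$, and let $a_1,\dots,a_p$ be strictly positive functions whose Fourier coefficients are absolutely summable with the weight $u$. Let $G_n$ be a fixed ALM, NBMP, weighted or Karcher mean of $T_n(a_1),\dots,T_n(a_p)$. There is a sequence $(c_k)$, independent of $n$, such that*

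$$\sum_ku(k)c_k<\infty\qquad\text{and}\qquad|(G_n)_{i,j}|\le c_{j-i}.$$

*For the recursive means, the sequences (2) converge in the infinity norm uniformly in $n$.*

*Proof.* The operators $\bigoplus_nT_n(a_i)$ are positive definite elements of $\mathcal D_u$. Both (2) and (3) split into diagonal blocks, so the mean of these operators is $\bigoplus_nG_n$. Apply Theorem 14. ∎

## 6. Conclusions and open issues

Inverse-closedness guarantees that an algebra of operators is closed under the geometric mean of two elements, but not under the Karcher mean of three. On the scale (1), exponent zero guarantees closure under the Karcher mean, and no positive bound on the exponent does. Any finite exponent suffices for the ALM, NBMP and weighted means.

Two questions are not settled here. We do not know whether the recursive means preserve every inverse-closed algebra; by Theorem 3, a counterexample must have infinite exponent. We also do not claim that exponent zero is necessary for an individual algebra to be closed under the Karcher mean, and an intrinsic characterization of such algebras remains open.
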